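# A Short Proof for Distributed Estimation of the Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhang and Liang state that averaging local spline estimators in the single-index model preserves the full-sample rate for the link and asymptotic normality for the index. We give a short proof of these conclusions from one quadratic expansion of the normal equations. Their hypotheses first need repair. One printed assumption is satisfied by no distribution, so the statements hold vacuously, and correcting that assumption alone makes them false. Under explicit, satisfiable conditions, we recover both conclusions throughout the range $n\gg N^{5/8}$. Three counterexamples account for the principal added conditions.

*Key words and phrases:* Asymptotic normality; Divide and conquer; Polynomial spline; Second-order bias; Single-index model.

## 1. Introduction

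In the single-index model (SIM), the mean response is an unknown function $f_0$ of one linear combination of the covariates. Even for a single sample, the theory of sieve least squares in this model is laborious. Wang and Yang (2009) prove uniform convergence of the profile spline estimator and of its first two derivatives in the index. Andresen (2014) verifies the conditions of a general finite-sample theory for a wavelet sieve. Wang and Cao (2018) treat a generalized partially linear version.

Divide-and-conquer (DC) estimation averages the fits from $s$ machines, each holding $n=N/s$ observations. Averaging leaves the bias intact, so the local bias must be controlled at the scale $N^{-1/2}$. Zhang et al. (2013) and Rosenblatt and Nadler (2016) do this for parametric models by second-order expansions. Zhao et al. (2016) and Wang et al. (2019) study partially linear models, where the estimator is linear in the responses.

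Wang, Zhang and Liang (to appear), henceforth WZL, consider DC for the SIM with $J$ interior knots and $h=1/(J+1)$. Their main result consists of their Theorems 3 and 4. Under their Assumptions (A1)–(A5), and in the notation of Section 2, these assert that

$$\|\bar f-f_0\|_2=O_P(\sqrt{J/N}+h^p),\tag{1.1}$$

and that, when $n\gg N^{5/8}$,

$$\sqrt N(\bar\tau-\tau_0)\Rightarrow\mathcal N(0,A^{-1}\Sigma A^{-1}),\qquad \sqrt N(\bar\alpha-\alpha_0)\Rightarrow\mathcal N(0,\Gamma A^{-1}\Sigma A^{-1}\Gamma^\top).\tag{1.2}$$

### 1.1 Our contributions

- We show that (A3) is contradictory. This proves the printed theorems, but only vacuously. With (A3) corrected, both theorems have counterexamples, so that version cannot be proved at full strength.
- We prove (1.1) and (1.2) together under repaired hypotheses, which are in part stronger than those of WZL. The result covers global minimizers, heteroscedastic errors and the whole range $n\gg N^{5/8}$.
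- The proof uses no profile derivatives, no convergence of the Hessian of the loss, and no entropy integrals. It relies on textbook spline facts, the Vapnik–Chervonenkis (VC) inequality and Talagrand's inequality. The supplement containing WZL's proofs was not available to us, so we make no line-by-line comparison with it.

Several devices are borrowed. The expansion is of the kind used by Box (1971), and bias of order $J/n$ is familiar in series estimation (Newey and Robins, 2018). Our lower bounds on empirical norms follow the small-ball method of Mendelson (2015), which Andresen (2014) applied to the SIM. Union bounds over linear spaces come from model selection (Massart, 2007). We also reprove a weak Remez inequality (Brudnyi and Ganzburg, 1973) and a superapproximation property (Nitsche and Schatz, 1974).

### 1.2 Organization

Section 2 states the assumptions and results, Section 3 the counterexamples, and Section 4 the remaining limitations. The Appendix contains the proofs.

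### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2(P)$ norm. A univariate function is evaluated at the true index unless another argument is shown. On one machine, $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the empirical measure, inner product and norm. Expectation given all covariates is $E_X$, and $\operatorname{av}$ is the average over machines.

The class $C^\nu$ consists of functions on $[a,b]$ whose derivative of order $\lceil\nu\rceil-1$ is Hölder with exponent $\nu-\lceil\nu\rceil+1$. Bounds are asserted for large $n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom and independent of $n$ and of the machine.

## 2. Distributed Estimation of the Single-Index Model

### 2.1 Single-index model

The observations are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$ fixed and

$$Y=f_0(U)+\varepsilon,\qquad U=\alpha_0^\top X,\qquad E(\varepsilon\mid X)=0.$$

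Here $\alpha_0=\alpha(\tau_0)$, where $\alpha(\tau)=(\sqrt{1-\|\tau\|^2},\tau^\top)^\top$ and $\|\tau_0\|<1$. Let $\Gamma(\tau)$ be the Jacobian of $\alpha(\tau)$, and put

$$\Gamma=\Gamma(\tau_0),\quad Z=\Gamma^\top X,\quad \psi=f_0'(U)\{Z-E(Z\mid U)\},\quad A=E(\psi\psi^\top),\quad\Sigma=E(\varepsilon^2\psi\psi^\top).$$

Let $\mathcal S$ be the splines of fixed degree $\rho$ on $[a,b]$ with $J$ equally spaced interior knots. WZL do not say how a spline is evaluated outside $[a,b]$; we continue its two end polynomials. Machine $j$ returns a minimizer $(\hat\tau^{(j)},\hat f^{(j)})$ of

$$\|Y-f(\alpha(\tau)^\top X)\|_n^2\quad\text{over }\|\tau\|\le1,\ f\in\mathcal S.$$

The aggregated estimators are $\bar f=\operatorname{av}\hat f^{(j)}$, $\bar\tau=\operatorname{av}\hat\tau^{(j)}$ and $\bar\alpha=\alpha(\bar\tau)$.

### 2.2 Assumptions

Assumption (A3) of WZL requires the second-moment matrix of $(X^\top,1)^\top$, given $\alpha^\top X=u$, to be at least $cI_{d+1}$ with $c>0$.

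**Proposition 1.** *No distribution satisfies (A3).*

*Proof.* At the nonzero vector $(\alpha^\top,-u)^\top$, the quadratic form equals $E\{(\alpha^\top X-u)^2\mid\alpha^\top X=u\}=0$. ∎

The natural correction requires nondegeneracy only in directions orthogonal to $\alpha$, for $u\in[a,b]$. Section 3 shows that this is not enough. We use the following conditions, where $\sigma^2=E(\varepsilon^2\mid X)$, $\bar\sigma^2=E(\varepsilon^2\mid U)$, and $p_U$ is the density of $U$.

**(C1)** The link $f_0\in C^p$ is nonconstant, $2<p\le\rho+1$, and $u\mapsto E(X\mid U=u)$ belongs to $C^{p-1}$.

**(C2)** The support $\mathcal X$ of $X$ is compact and convex, and $X$ has a density bounded away from zero and infinity on it. Also $U\in[a,b]$, and the density of $\alpha^\top X$ is bounded away from zero and infinity on $[a,b]$, uniformly over unit vectors $\alpha$.

**(C3)** $n^{1/(2p+2)}\ll J\ll n^{1/5}$.

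**(C4)** The function $\sigma^2$ is bounded, $s$ grows at most polynomially in $n$, and $NP(|\varepsilon|>\sqrt n/\log n)\to0$.

**(C5)** The moment $E(\varepsilon^4\mid X)$ is bounded, $\bar\sigma^2$ is Lipschitz, and $p_U(u)\operatorname{Cov}(\varepsilon^2,Z\mid U=u)$ has bounded variation.

Conditions (C1) and (C2) replace (A1)–(A3), with smoothness placed on $E(X\mid U)$ instead of the joint density. Identifiability and invertibility of $A$ will follow from them. Condition (C3) is (A4).

Conditions (C4) and (C5) strengthen (A5), which only bounds $\bar\sigma^2$. Errors independent of $X$ with four moments satisfy (C5). Moreover, (C5) implies (C4) when $s\lesssim n/\log^4n$.

### 2.3 Estimation on each subpopulation

Let $f^*$ be the $L^2(P)$ projection of $f_0$ on $\mathcal S$, and set

$$e=f_0-f^*,\qquad y=\varepsilon+e,\qquad W=f^{*\prime}(U)Z,\qquad\delta=\sqrt{J/n}+h^p.$$

Condition (C3) and $p>2$ give

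$$J^2\delta\to0,\qquad J\delta^2=o(n^{-1/2}).\tag{2.1}$$

We represent $(\tau_0+t,f^*+g)$ by $\theta=(t,g)\in\mathbb R^{d-1}\times\mathcal S$, with $|\theta|^2=\|t\|^2+\|g\|_2^2$. For a second such pair $\eta=(w,v)$ and for $z\in\mathbb R^n$, define

$$T\theta=g+t^\top W,\qquad G(\theta,\eta)=(v't+g'w)^\top Z,$$

$$F_z(\theta,\eta)=\langle z-T\theta,G(\theta,\eta)\rangle_n-\tfrac12\langle G(\theta,\theta),T\eta\rangle_n.$$

Let $L(z)$ and $Q(z)$ solve, for all $\eta$,

$$\langle TL(z),T\eta\rangle_n=\langle z,T\eta\rangle_n,\qquad\langle TQ(z),T\eta\rangle_n=F_z(L(z),\eta).$$

Given the covariates, $L$ is the least squares map of a linear model, and $Q$ is homogeneous quadratic.

**Theorem 1.** *Under (C1)–(C4), with probability tending to one, the following holds on all $s$ machines. The maps $L$ and $Q$ are well defined, a minimizer exists, and every minimizer $\hat\theta$ satisfies*

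$$|\hat\theta-L(y)-Q(y)|\lesssim\delta^2.$$

Each differentiation of a spline costs a factor $J$. The cubic terms therefore have size $J^2\delta^3$, which (2.1) makes smaller than $\delta^2$.

### 2.4 Aggregation of local estimators

**Theorem 2.** *Assume (C1)–(C4). Put $R_n=J/n$ if (C5) holds, and $R_n=J^2/n$ otherwise. Then*

$$\|\bar f-f_0\|_2=O_P(\sqrt{J/N}+h^p+R_n),$$

$$\bar\tau-\tau_0=\frac1N\sum_{i=1}^NA^{-1}\psi_i\varepsilon_i+O_P(R_n+h^{2p-1})+o_P(N^{-1/2}).$$

**Corollary 1.** *Assume (C1)–(C3), (C5) and $n\gg N^{5/8}$. Then (1.1) holds. If also $\sqrt N h^{2p-1}\to0$, then (1.2) holds.*

**Remark 1.** The condition $\sqrt Nh^{2p-1}\to0$ in Corollary 1 is automatic if $p\ge13/2$ or $J\gg N^{1/(2p+2)}$. In particular, it holds for $J\asymp N^{1/(2p+1)}$, the choice for which (1.1) is the optimal rate $N^{-p/(2p+1)}$.

**Remark 2.** Since $J^5\ll n$, Theorem 2 gives (1.1) for every $s$ allowed by (C4) when $p\le3$. Under (C5), it does so when $p\le4$ or $sJ\lesssim n$. Taking $s=1$ gives the conclusions of WZL's Theorems 1 and 2.

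## 3. Counterexamples

Let $X=(U,Z)$ be uniform on $[-1,1]\times[-2,4]$, with $\alpha_0=(1,0)^\top$ and $[a,b]=[-1,1]$. Every line $\alpha^\top x=u$ with $|u|\le1$ meets this rectangle in a segment of length at least one. Thus (C2) and the corrected (A3) hold. So does (A2), with smoothness of the joint density understood on its support.

**Proposition 2.** *For this design, in each case below there are a fixed link and a fixed bounded error law that satisfy (C1)–(C4) and have the stated property.*

| Case | $(p,\rho)$ | $J$ | $s$ | Property |
|---|---|---|---|---|
| (a) | $(4,3)$ | $\lfloor n^{2/11}\rfloor$ | $\lfloor\sqrt n\rfloor$ | (1.1) and (1.2) both fail |
| (b) | $(5,4)$ | $\lfloor n^{2/11}\rfloor$ | $\lfloor n/\log^4n\rfloor$ | (C5) holds and (1.1) fails |
| (c) | $(3,3)$ | $\lfloor n^{1/7}\rfloor$ | $\lfloor\sqrt n\rfloor$ | (C5) holds and (1.2) fails |

Cases (a) and (c) have $n\gg N^{5/8}$. Case (a) shows that some regularity of the conditional variance is needed. Case (b) shows that (1.1) needs a restriction on $s$. Case (c) shows that the last condition of Corollary 1 cannot be deleted.

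## 4. Discussion

The exponent $5/8$ comes from one comparison: the nonlinear bias has order at most $J/n\ll n^{-4/5}$, and it must be smaller than $N^{-1/2}$. We have not shown that the convex support, the smoothness of $E(X\mid U)$ or the moment conditions are minimal. The privacy results of WZL concern a different estimator and are not examined here.

## Appendix

### A.1 Technical lemmas

Let $\mathcal P\supset\mathcal S$ be the possibly discontinuous piecewise polynomials of degree at most $\rho$ on the knot intervals $I_0,\dots,I_J$, with the end pieces continued. We use three standard facts (de Boor, 2001; Schumaker, 2007).

- **(S1)** For $v\in\mathcal P$, the piecewise derivative satisfies $\|v'\|_2\lesssim J\|v\|_2$, and $h\sum_k\sup_{I_k}v^2\asymp\|v\|_2^2$. The latter remains true if each $I_k$ is enlarged by $O(h)$.
- **(S2)** The B-splines $B_m$ are nonnegative, have supports of length $O(h)$ in $[a,b]$, and satisfy $\|\sum\gamma_mB_m\|_2^2\asymp h\sum\gamma_m^2$.
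- **(S3)** For $g\in C^\nu$ with $\nu\le\rho+1$, some $g^\circ\in\mathcal S$ satisfies $\sup_{[a,b]}|(g-g^\circ)^{(l)}|\lesssim h^{\nu-l}$ for all integers $0\le l<\nu$.

For a unit vector $\alpha$, the hyperplanes on which $\alpha^\top x$ equals an interior knot cut $\mathcal X$ into $J+1$ convex *cells*, each of probability $\gtrsim h$. Let $V_\alpha$ be the space of functions that are polynomials in $x$ of degree at most $\rho+2$ on each cell. Its dimension is $O(J)$. Put $\tilde\sigma^2=\sigma^2-\bar\sigma^2$.

**Lemma 1.** *On an event $\Omega$ determined by the covariates, with $P(\Omega)\to1$, the following hold on every machine.*

*(a) For all unit $\alpha$ and $v\in V_\alpha$, $\max_i|v(X_i)|\lesssim\sqrt J\|v\|_n$. If $\|\alpha-\alpha_0\|\le h$ and $v\in\mathcal P$, then $\|v(\alpha^\top X)\|_n\asymp\|v\|_2$.*

*(b) For $v_1,v_2\in\mathcal P$ and each entry $\omega$ of $1,\psi,\psi\psi^\top,\tilde\sigma^2,\tilde\sigma^2Z$,*
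$$|(P_n-P)(\omega v_1v_2)|\lesssim h\|v_1\|_2\|v_2\|_2.$$

*(c) For all $\alpha=\alpha(\tau)$ and $f\in\mathcal S$, $\|\alpha-\alpha_0\|\lesssim\|f(\alpha^\top X)-f_0(U)\|_n$.*

*Proof.* Let $\mathcal F$ be spanned by the polynomials in $x$ of degree at most $2\rho$ multiplied by the listed weights, together with $f_0(\alpha_0^\top x)$. This is a fixed finite-dimensional space. Hence the sets

$$\{x\in\mathcal X:\alpha^\top x\in I,\ \varphi(x)\in I'\},\qquad\varphi\in\mathcal F,\quad I,I'\text{ intervals},$$

form a class of finite VC dimension $V$. The VC inequality gives $P(\sup|P_n-P|>x)\le8(n+1)^Ve^{-nx^2/32}$ over this class (Devroye et al., 1996, Chapters 12–13). Let $\Omega$ be the event that the supremum is at most $h^2$ on every machine. Since $nh^4\gg n^{1/5}$, we have $P(\Omega)\to1$.

(a) Suppose the polynomial $v$ attains its largest modulus on the closure of a cell $K$ at $x_0$. A polynomial $q$ of degree $m$ satisfies Markov's inequality $\sup_{[0,1]}|q'|\le2m^2\sup_{[0,1]}|q|$. Applied on segments from $x_0$, it gives $|v|\ge|v(x_0)|/2$ on $x_0+(K-x_0)/\{4(\rho+2)^2\}$. So $K\cap\{|v|\ge|v(x_0)|/2\}$ has probability $\gtrsim h$, and on $\Omega$ it has empirical probability $\gtrsim h$. Therefore

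$$\|v\|_n^2\gtrsim h\sum_K\sup_Kv^2.$$

This proves the first claim and, by (S1), the lower bound in the second. The upper bound follows from (S1), $P_n(U\in I_k)\lesssim h$ and $|\alpha^\top X-U|\lesssim h$.

(b) Integrating over level sets gives $|(P_n-P)(\varphi1_K)|\le2h^2\sup_K|\varphi|$ for $\varphi\in\mathcal F$. Sum over the cells of $\alpha_0$, and use Cauchy–Schwarz and (S1).

(c) Fix a ball of radius $2r$ in $\mathcal X$ on which $|f_0'(\alpha_0^\top x)|$ is bounded below. For $\alpha\ne\alpha_0$, take $z\perp\alpha$ of length $r$ with

$$\alpha_0^\top z=r\sin\angle(\alpha,\alpha_0)=\tfrac r2\|\alpha-\alpha_0\|\,\|\alpha+\alpha_0\|\ge\tfrac r2\alpha_{01}\|\alpha-\alpha_0\|.$$

Let $\Delta(x)=f(\alpha^\top x)-f_0(\alpha_0^\top x)$. For $x$ in the concentric ball of radius $r$, we have $|\Delta(x+z)-\Delta(x)|\gtrsim\|\alpha-\alpha_0\|$. Thus $x$ or $x+z$ lies in $\{|\Delta|\ge c\|\alpha-\alpha_0\|\}$, for a fixed $c>0$, and this set has probability $\gtrsim1$. It is a disjoint union of $2(J+1)$ sets of the VC class, so its empirical probability is also $\gtrsim1$. ∎

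From now on we work on $\Omega$. By (S3), $\|f^*-f_0^\circ\|_2\lesssim h^p$. Applying (S1) and Lemma 1(a) to this difference gives

$$\|e^{(l)}\|_2+\|e^{(l)}\|_n\lesssim h^{p-l}\quad(l=0,1,2),\qquad\sup_{[a,b]}|f^{*\prime}|\lesssim1.\tag{A.1}$$

**Lemma 2.** *With probability tending to one, on every machine, $|\langle y,v\rangle_n|\lesssim\delta\|v\|_n$ for all unit $\alpha$ and $v\in V_\alpha$.*

*Proof.* We use Talagrand's inequality in the following form (Massart, 2000). Let $\xi_i$ be independent centered vectors in a Euclidean space, with $\|\xi_i\|\le B$ and $\sum E\langle\xi_i,v\rangle^2\le S$ for all unit $v$. Then, with probability at least $1-e^{-x}$ and a universal constant $C$,

$$\Big\|\sum\xi_i\Big\|\le2E\Big\|\sum\xi_i\Big\|+C(\sqrt{Sx}+Bx).$$

By (A.1) it suffices to treat $\varepsilon$ in place of $y$. By (C4), with probability tending to one, no $|\varepsilon_i|$ exceeds $M=\sqrt n/\log n$. Condition on the covariates, and let $\varepsilon_i'$ be $\varepsilon_i1(|\varepsilon_i|\le M)$ minus its mean. That mean is $O(1/M)=O(\delta)$, so it suffices to treat $\varepsilon'$.

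Let $\xi_i$ be the functional $v\mapsto\varepsilon_i'v(X_i)/n$ on $(V_\alpha,\|\cdot\|_n)$. Then $E_X\|\sum\xi_i\|^2\lesssim J/n$ and $S\lesssim1/n$. Lemma 1(a) gives $B\lesssim M\sqrt J/n$. With $x=C'\log n$, the resulting bound is $O(\sqrt{J/n})$.

On the sample, $V_\alpha$ depends only on which cell contains each $X_i$. This allocation is determined by the position of $\alpha$ relative to $nJ$ hyperplanes in $\mathbb R^d$, so there are $O((nJ)^d)$ different spaces. For $C'$ large, a union bound over spaces and machines finishes the proof. ∎

### A.2 Proof of Theorem 1

We work on the events of Lemmas 1 and 2, where the argument is deterministic.

*Step 1: the linear model.* For $w\ne0$, the vector $\Gamma w$ is nonzero and orthogonal to $\alpha_0$. As $X$ has a density, $w^\top\{Z-E(Z\mid U)\}\ne0$ almost surely. Since $f_0$ is nonconstant, $A$ is positive definite.

Apply (S3) to $f_0'E(Z\mid U)$ and use (A.1). This gives a vector of splines $\phi$ with

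$$W=\psi+\phi+R,\qquad\|R\|_2+\|R\|_n\lesssim h^{p-1}.\tag{A.2}$$

Let $H$ be the empirical projection on $\mathcal S$, and put $\psi_n=(I-H)W$ and $A_n=P_n(\psi_n\psi_n^\top)$. Since $E(\psi\mid U)=0$, Lemma 1(b) gives $\|H\psi\|_n\lesssim h$. Hence

$$\|\psi_n-\psi\|_n\lesssim h,\qquad A_n=A+O(h).\tag{A.3}$$

It follows that $\|T\theta\|_n^2=\|g+t^\top HW\|_n^2+t^\top A_nt\asymp|\theta|^2$. So $L$ and $Q$ are well defined, and

$$|\theta|\lesssim\sup_{|\eta|\le1}\langle T\theta,T\eta\rangle_n.\tag{A.4}$$

The range of $T$ lies in $V_{\alpha_0}$, so Lemma 2 gives $|L(y)|\lesssim\delta$.

*Step 2: localization.* Introduce the norm $\|z\|_*=\|z\|_n+\delta^{-1}|\langle y,z\rangle_n|$. By Lemmas 1(a) and 2,

$$\|v(\alpha^\top X)\pi(X)\|_*\lesssim\|v\|_2\sup_{\mathcal X}|\pi|\tag{A.5}$$

whenever $v\in\mathcal P$, $\|\alpha-\alpha_0\|\le h$, and $\pi$ is a polynomial of degree at most two.

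Take any $\theta=(t,g)$ whose loss is at most the loss at $0$. Write

$$f=f^*+g,\quad U_\lambda=\alpha(\tau_0+\lambda t)^\top X,\quad Z_\lambda=\Gamma(\tau_0+\lambda t)^\top X,\quad D=f(U_1)-f^*(U).$$

Then $\|D\|_n^2\le2\langle y,D\rangle_n$. Lemma 2, applied to the two terms of $D$ separately, gives $\|D\|_n^2\lesssim\delta(\|D\|_n+1)$. By Lemma 1(c) and (2.1),

$$\|t\|\lesssim\|D\|_n+\delta\lesssim\sqrt\delta=o(h).$$

Thus (A.5) applies along the whole path $U_\lambda$, $0\le\lambda\le1$. The identity

$$D=g(U_1)+\int_0^1f^{*\prime}(U_\lambda)\,t^\top Z_\lambda\,d\lambda$$

now gives $\|D\|_*\lesssim|\theta|$ and, with Lemma 1(a), $|\theta|\lesssim\|D\|_n+\delta$. Hence $\|D\|_n^2\lesssim\delta(\|D\|_n+\delta)$, so $\|D\|_n+|\theta|\lesssim\delta$. The sublevel set is therefore compact and stays away from $\|\tau\|=1$. A minimizer exists, and every minimizer is stationary.

*Step 3: expansion.* Let $\theta$ be a minimizer. For $v\in\mathcal S$, put $[v]=\|v'\|_2+\|v''\|_2$. Then $[v]\lesssim J^2\|v\|_2$, and $[f]\lesssim1+J^2\delta\lesssim1$.

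Since $\rho\ge2$, the map $\lambda\mapsto v'(U_\lambda)Z_\lambda$ is Lipschitz. Its derivative is $v''(U_\lambda)(t^\top Z_\lambda)Z_\lambda+v'(U_\lambda)\partial_\lambda Z_\lambda$ almost everywhere. Integrating twice and using (A.5), we obtain, with errors in the norm $\|\cdot\|_*$,

$$v'(U_\lambda)Z_\lambda=v'(U)Z+O(\delta[v]),\qquad v(U_1)=v(U)+v'(U)t^\top Z+O(\delta^2[v]).$$

The derivative of $D$ in a direction $\eta=(w,v)$ with $|\eta|\le1$ is $\dot D=v(U_1)+f'(U_1)w^\top Z_1$. Therefore, in the same norm,

$$D=T\theta+\tfrac12G(\theta,\theta)+O(\delta^2),\qquad\dot D=T\eta+G(\theta,\eta)+O(\delta).$$

Also $\|G(\theta,\eta)\|_*\lesssim J|\theta||\eta|$ for all arguments. Substitute into the normal equation $\langle y-D,\dot D\rangle_n=0$. The product of the two $G$ terms is $O(J^2\delta^3)=O(\delta^2)$, and we are left with

$$\langle T\{\theta-L(y)\},T\eta\rangle_n=F_y(\theta,\eta)+O(\delta^2).$$

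On a ball of radius $O(\delta)$, the function $F_y(\cdot,\eta)$ is $O(J\delta^2)$ and has Lipschitz constant $O(J\delta)$. By (A.4), $|\theta-L(y)|\lesssim J\delta^2$. Replacing $\theta$ by $L(y)$ on the right thus costs $O(J^2\delta^3)$. A second application of (A.4) proves the theorem. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

For $\beta\in\mathbb R^{d-1}$, put $\Theta(\beta)=(A_n^{-1}\beta,\,-\beta^\top A_n^{-1}HW)$. Then $T\Theta(\beta)=\beta^\top A_n^{-1}\psi_n$, so

$$|\Theta(\beta)|\lesssim\|\beta\|,\qquad\langle T\Theta(\beta),T\eta\rangle_n=w^\top\beta,\qquad L(z)=(0,Hz)+\Theta(\langle\psi_n,z\rangle_n).\tag{A.6}$$

Let $\Pi$ be the empirical projection on $V_{\alpha_0}$. The ranges of $T$ and $G$ lie in this space, so

$$|Q(z)|\lesssim J\|\Pi z\|_n|L(z)|\lesssim J\|\Pi z\|_n^2.\tag{A.7}$$

For an $L^2(P)$-orthonormal basis $(b_k)$ of $\mathcal S$, put $\kappa=\sum b_k^2$. Then $\kappa(u)=\sup\{v(u)^2:v\in\mathcal S,\|v\|_2=1\}$. So $\kappa$ does not depend on the basis, and $\kappa\lesssim J$ on $[a,b]$ by (S1). The two bias terms will be

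$$\beta_1=E(eW),\qquad\beta_2=\frac1{2n}\int_a^b\kappa'(u)\operatorname{Cov}(\varepsilon^2,Z\mid U=u)\,p_U(u)\,du.$$

*Step 1: approximation bias.* The function $e$ is orthogonal to $\psi$ and to $\mathcal S$. Hence (A.2) gives $\|\beta_1\|\lesssim h^{2p-1}$.

Let $\zeta=\|He\|_n+\|\langle W,e\rangle_n-\beta_1\|$. For a nonrandom basis, $\|He\|_n^2\lesssim\sum\langle b_k,e\rangle_n^2$, and this sum has mean $E(\kappa e^2)/n\lesssim Jh^{2p}/n$. The second term of $\zeta$ has mean square $O(h^{2p}/n)$. Thus $E(\zeta1_\Omega)\lesssim\delta^2$. Since $\langle\psi_n,e\rangle_n=\langle W,e-He\rangle_n$, (A.6) and (A.7) give

$$L(e)=\Theta(\beta_1)+O(\zeta),\qquad|Q(e)|\lesssim h^{p-1}|L(e)|\lesssim\delta^2+\zeta.\tag{A.8}$$

*Step 2: nonlinear bias, under (C5).* Fix $|\eta|\le1$, and insert the formula (A.6) for $L(\varepsilon)$ into $F_\varepsilon(L(\varepsilon),\eta)$. The only term free of $\langle\psi_n,\varepsilon\rangle_n$ is

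$$\langle(I-H)\varepsilon,(H\varepsilon)'w^\top Z\rangle_n.\tag{A.9}$$

The remaining $O(1)$ terms are products of two linear functionals of $\varepsilon$, with norms $O(1)$ and $O(J)$ relative to $\|\cdot\|_n$. A functional of norm $m$ has conditional variance $O(m^2/n)$, so these terms have conditional mean $O(J/n)$.

Choose the orthonormal basis $(b_k)$ to be empirically orthogonal as well. By Lemma 1(b), $\|b_k\|_n^2=1+O(h)$. The conditional mean of (A.9) is

$$\frac1n\sum_k\|b_k\|_n^{-2}\langle(I-H)(\sigma^2b_k),\,b_k'w^\top Z\rangle_n.\tag{A.10}$$

We claim that $(I-H)(\sigma^2b_k)=\tilde\sigma^2b_k+O(h)$ in $\|\cdot\|_n$. First, $\|H(\tilde\sigma^2b_k)\|_n\lesssim h$ by Lemma 1(b), because $E(\tilde\sigma^2\mid U)=0$. Second, write $b_k=\sum\gamma_mB_m$ and pick $u_m$ in the support of $B_m$. Then

$$\Big|\bar\sigma^2b_k-\sum\gamma_m\bar\sigma^2(u_m)B_m\Big|\lesssim h\sum|\gamma_m|B_m,$$

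so $\|(I-H)(\bar\sigma^2b_k)\|_n\lesssim h$ by (S2) and Lemma 1(a). This proves the claim.

As $\|b_k'\|_2\lesssim J$, the claim and Lemma 1 show that the $k$th summand in (A.10) is $E(\tilde\sigma^2b_kb_k'w^\top Z)+O(1)$. Since $\sum b_kb_k'=\kappa'/2$, (A.10) equals $w^\top\beta_2+O(J/n)$. By (A.4) and (A.6),

$$E_XQ(\varepsilon)=\Theta(\beta_2)+O(J/n).\tag{A.11}$$

Integration by parts and $\kappa\lesssim J$ give $\|\beta_2\|\lesssim J/n$. This last bound is the only use of bounded variation.

*Step 3: averaging.* Given the covariates, the machines are independent. Under (C5), the projection matrix $\Pi$ satisfies $E_X(\varepsilon^\top\Pi\varepsilon)^2\lesssim(\operatorname{tr}\Pi)^2\lesssim J^2$. By (A.7) and (2.1), $E_X|Q(y)|^2\lesssim J^2\delta^4=o(1/n)$. Hence

$$\operatorname{av}\{Q(y)-E_XQ(y)\}=o_P(N^{-1/2}).$$

Moreover, $E_XQ(y)=Q(e)+E_XQ(\varepsilon)$. Combining Theorem 1, (A.8) and (A.11), we get

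$$(\bar\tau-\tau_0,\bar f-f^*)=\operatorname{av}L(\varepsilon)+\operatorname{av}\Theta(\beta_1+\beta_2)+O(\delta^2+\operatorname{av}\zeta)+o_P(N^{-1/2}).\tag{A.12}$$

Without (C5), use instead $E_X|Q(y)|\lesssim J\delta^2$, which follows from (A.7). In both cases,

$$(\bar\tau-\tau_0,\bar f-f^*)=\operatorname{av}L(\varepsilon)+O_P(R_n+h^{2p-1})+o_P(N^{-1/2}).$$

The vector $L(\varepsilon)$ is conditionally centered, with $E_X|L(\varepsilon)|^2\lesssim J/n$. Its average is therefore $O_P(\sqrt{J/N})$. With (A.1), this proves the bound for $\bar f$.

The first component of $L(\varepsilon)$ is $\langle A_n^{-1}\psi_n,\varepsilon\rangle_n$. By (A.3), replacing $A_n^{-1}\psi_n$ by $A^{-1}\psi$ changes its average by a centered term of conditional variance $O(h^2/N)$. This proves Theorem 2.

If $n\gg N^{5/8}$, then $s\ll n^{3/5}$, so (C5) implies (C4). Also $\sqrt N\ll n^{4/5}$, so $J/n=o(N^{-1/2})$. Corollary 1 follows by the central limit theorem and the delta method. ∎

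### A.4 Proof of Proposition 2

Here $Z$ is independent of $U$, with mean $1$ and variance $3$. For a function $\chi$ with $|\chi|\le1$, let $\varepsilon$ be an independent random sign times $\{1+\chi(U)(Z-1)/4\}^{1/2}$. Then $\varepsilon$ is bounded and $\bar\sigma^2=1$, so (A.12) holds with

$$\beta_2=\frac3{16n}\int_{-1}^1\kappa'\chi.$$

In each case, $J$ takes every large integer value as $n$ grows.

For (a) and (b), take $f_0(u)=u$. Then $\beta_1=\zeta=0$, $A=3$, $HW=1+O(h)$ and $\delta^2\lesssim J/n$. By (A.12), with $C$ independent of $\chi$,

$$\min\{|\bar\tau-\tau_0|,\|\bar f-f_0\|_2\}\ge|\beta_2|/4-CJ/n-O_P(\sqrt{J/N}).\tag{A.13}$$

Rescale any knot interval to $z\in[0,1]$. Some cardinal B-spline equals $z^\rho/\rho!$ there and has norm $O(\sqrt h)$. Normalize it and include it in the basis $(b_k)$. This shows that the coefficient of $z^{2\rho}$ in $\kappa$ is $\gtrsim J$. By equivalence of norms on polynomials modulo constants,

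$$\int_{I_k}|\kappa'|\gtrsim J,\qquad\operatorname{Var}\{\kappa(U)\mid U\in I_k\}\gtrsim J^2.\tag{A.14}$$

(a) By (A.14), the functional $\chi\mapsto\int\kappa'\chi$ on continuous functions has norm $\gtrsim J^2$. The uniform boundedness principle gives a continuous $\chi$ with $|\chi|\le1$ and $|\beta_2|\ge J^2/(n\log J)$ infinitely often. This is of order $n^{-7/11}/\log n$, which dominates $J/n$, $h^4$ and $\sqrt{J/N}\asymp n^{-29/44}$. By (A.13), both conclusions fail.

(b) Draw $u_1,\dots,u_{2m}$ independently and uniformly, one from each of $2m$ equal consecutive subintervals of $[-1,1]$. Let $\chi$ be the indicator of $\bigcup_l[u_{2l-1},u_{2l}]$. Then

$$J^{-1}\int\kappa'\chi=J^{-1}\sum_l(-1)^l\kappa(u_l)$$

is bounded uniformly in $J$. By (A.14), its variance is at least $cm$ for large $J$, with $c>0$ independent of $m$. The reverse Fatou lemma gives a realization with $\limsup_J|J^{-1}\int\kappa'\chi|\ge\sqrt{cm}$.

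Fix such a realization with $m$ large. It satisfies (C5), and $|\beta_2|/4\ge(C+1)J/n$ infinitely often. Since $J/n\gg\sqrt{J/N}+h^5$, (A.13) contradicts (1.1).

(c) Take $\chi=0$. Then $\beta_2=0$, and $\beta_1=E\{(f_0-f^*)f^{*\prime}\}$ is a continuous quadratic form in $f_0\in C^3$. We show that its norm is $\gtrsim h^5$. On the $k$th rescaled knot interval, put

$$v=(-1)^k(1-6z^2+4z^3),\qquad g=(-1)^k\sin\pi z.$$

Then $v$ is a cubic spline, $h^3(v+g)$ is bounded in $C^3$, and $-E(gv')\asymp J$. The function $g$ is odd about every knot, so it is orthogonal to all but the six boundary B-splines. By (S2), its projection $g^*$ on $\mathcal S$ has norm $O(\sqrt h)$. The value of the form at $h^3(v+g)$ is therefore

$$h^6E\{(g-g^*)(v+g^*)'\}=h^6\{E(gv')+O(J\sqrt h)\},$$

whose modulus is of order $h^5$.

Polarization and two applications of the uniform boundedness principle now give a fixed $f_0\in C^3$, necessarily nonconstant, with $|\beta_1|\ge h^5/\log J$ infinitely often. This is of order $n^{-5/7}/\log n$, which dominates $N^{-1/2}\asymp n^{-3/4}$ and $\delta^2\asymp n^{-6/7}$. The first component of $\operatorname{av}L(\varepsilon)$ is $O_P(N^{-1/2})$. By (A.12), $\sqrt N|\bar\tau-\tau_0|\to\infty$ in probability along a subsequence. ∎

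## References

Andresen, A. (2014). Finite sample and asymptotic behavior of a quasi profile estimator for the single index model. arXiv:1406.4052.

Box, M. J. (1971). Bias in nonlinear estimation. *Journal of the Royal Statistical Society, Series B 33*, 171–201.

Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya 7*, 345–356.

de Boor, C. (2001). *A Practical Guide to Splines* (revised ed.). Springer.

Devroye, L., L. Györfi, and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *The Annals of Probability 28*, 863–884.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM 62*(3), Article 21.

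Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nitsche, J. A. and A. H. Schatz (1974). Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation 28*, 937–958.

Rosenblatt, J. D. and B. Nadler (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference 5*, 379–404.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory* (3rd ed.). Cambridge University Press.

Wang, B., Y. Fang, H. Lian, and H. Liang (2019). Additive partially linear models for massive heterogeneous data. *Electronic Journal of Statistics 13*, 391–431.

Wang, L. and G. Cao (2018). Efficient estimation for generalized partially linear single-index models. *Bernoulli 24*, 1101–1127.

Wang, L. and L. Yang (2009). Spline estimation of single-index models. *Statistica Sinica 19*, 765–783. Long version: arXiv:0704.0302.

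Wang, L., F. Zhang, and H. Liang (to appear). Distributed learning of single-index model with differential privacy and massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0406.

Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research 14*, 3321–3363.

Zhao, T., G. Cheng, and H. Liu (2016). A partially linear framework for massive heterogeneous data. *The Annals of Statistics 44*, 1400–1437.
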